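# Optimal mitigation of barren plateaus of variational quantum eigensolvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state efficient ansatz (SEA) of Liu *et al.* prepares the $2N$-qubit states of Schmidt rank at most $2^M$ with gradient variance $O(2^{-(N+M)})$. This is at best a quadratic gain over a 2-design, and it is paid for by giving up entanglement. We show that an ancilla-free ansatz with $O(4^N)$ parameters prepares every pure state while each parameter has variance $\Omega((3/4)^{2N})$. This exceeds the SEA bound exponentially for every $M$. For polynomial Schmidt rank we reach $(3/4)^N/\mathrm{poly}(N)$. We then prove that both rates are optimal up to polynomial factors. In any $n$-qubit circuit of Clifford gates and uniformly initialized Pauli rotations, of any depth, the parameters with normalized gradient variance at least $\varepsilon$ move the state in at most $\mathrm{poly}(n)\,\varepsilon^{-1/\log_2(4/3)}$ independent directions.

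***Introduction.***— A variational quantum eigensolver (VQE) minimizes the energy of a parameterized state. Its ansatz must be expressive enough to contain the ground state, and its gradients must be large enough to measure. These demands compete: an $n$-qubit ansatz that forms a 2-design has gradient variance $O(2^{-n})$, a barren plateau [1].

Liu, Liu, Huang, Zhang and Wang [2] proposed the SEA as a compromise. It joins two $N$-qubit halves by $M$ CNOT gates. Their main trainability result (Proposition 3 of [2]) states that, with local 2-design blocks, the variance is $O(2^{-(N+M)})$. The full gain occurs for states with no entanglement across the cut, and none remains at full expressibility.

Later work obtains inverse-polynomial variance by changing the requirements. One can restrict to tensor networks of small bond dimension or circuits of finite local depth [3, 4], or initialize in a small region [5]. Resets and ancilla gadgets preserve expressibility and keep the cost from concentrating [6, 7], and Chen *et al.* [7] can also activate selected deep parameters. Shirgure *et al.* [8] showed that many parameters of such circuits can nevertheless remain untrainable. General upper bounds on the variance require closeness to a 2-design, on the unitary group [9] or on the dynamical Lie group [10, 11]. None of these results determines how large the gradients of *all* parameters can be for a prescribed set of reachable states.

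We answer this question for circuits of Clifford gates and Pauli rotations, both at full expressibility and at the polynomial Schmidt rank that motivates the SEA. The table omits polynomial factors and allows polynomially many ancillas and Hamiltonian terms.

| Schmidt rank $\le 2^M$ | SEA [2] | Achieved by every parameter | Limit for the worst parameter |
|---|---|---|---|
| $M=O(\log N)$ | $2^{-N}$ | $(3/4)^{N}$ | $(3/4)^{N}$ |
| any $M$ | $2^{-(N+M)}$ | $(3/4)^{2N}$ | $(3/4)^{N+M}$ |
| $M=N$ | $2^{-2N}$ | $(3/4)^{2N}$ | $(3/4)^{2N}$ |

***Multiplexed Ansatz.***— A *Clifford–rotation circuit* acts on $|0\rangle^{\otimes n}$ by fixed Clifford gates and rotations $R_P(\theta)=e^{-i\theta P/2}$ about Pauli strings. Each rotation has its own angle. Variances refer to independent angles, uniform in $[0,2\pi)$. This class contains the alternating layered ansatz and the SEA circuits built from it in [2].

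The cost is $C=\langle\psi(\theta)|H|\psi(\theta)\rangle$, where $H=\sum_{P\ne I}h_PP\neq0$. We write $\|h\|_1=\sum|h_P|$ and $\|h\|_\infty=\max|h_P|$.

For a set $J$ of control qubits and a Pauli string $\sigma$ supported outside $J$, the multiplexed rotation [12] is

$$\mathrm{Mux}_J(\sigma)=\prod_{S\subseteq J}R_{Z_S\sigma}(\theta_S)=\sum_{x\in\{0,1\}^J}|x\rangle\langle x|\otimes R_\sigma(\varphi_x),\qquad \varphi_x=\sum_S(-1)^{S\cdot x}\theta_S. \tag{1}$$

It compiles into $2^{|J|}$ single-qubit rotations and at most as many CNOT or CZ gates. A *tree* on $r$ qubits applies $\mathrm{Mux}_{\{1,\dots,j-1\}}(Y_j)$ for $j=1,\dots,r$.

The *multiplexed ansatz* on $n$ qubits applies a tree to $J=\{1,\dots,n-1\}$, followed by $\mathrm{Mux}_J(Y_n)$, $\mathrm{Mux}_J(X_n)$ and $\mathrm{Mux}_J(Y_n)$. It has $2^{n+1}-1$ parameters. For $n=2N$, the two universal blocks of the SEA already need $2^{n+1}-2$.

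This circuit is a variant of the state preparation of Möttönen *et al.* [12], which Picozzi [13] has used as an ansatz. We place all phases on the last qubit, so that a single observable sees every parameter.

***Mitigating Barren Plateaus.***— The first result passes the quadratic limit of the SEA without giving up any state.

**Proposition 1.** *Let $H$ act on $2N$ qubits. With a suitable qubit order and a fixed final layer of single-qubit Clifford gates, the multiplexed ansatz prepares every pure state, and every parameter satisfies*

$$\mathrm{Var}[\partial_\mu C]\ge\tfrac16\,\|h\|_\infty^2\,(3/4)^{2N}.$$

The ratio of this rate to $2^{-(N+M)}$ is $2^M(9/8)^N$. For weakly entangled targets the exponent can be halved.

**Proposition 2.** *Let $H$ act on $2N$ qubits, and let $K=2^M\le2^N$. There is a Clifford–rotation circuit with $\mathrm{poly}(N,K)$ ancillas and $2^N\mathrm{poly}(N,K)$ parameters that exactly prepares every state of Schmidt rank at most $K$, with the ancillas in $|0\rangle$. Every parameter satisfies*

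$$\mathrm{Var}[\partial_\mu C]\ge\|h\|_\infty^2\,(3/4)^{N}/\mathrm{poly}(N,K).$$

Our main result shows that the base $3/4$ is forced. Put $\gamma=1/\log_2(4/3)=2.409\ldots$

**Proposition 3.** *There is an absolute constant $c$ such that, for every Clifford–rotation circuit on $n$ qubits, every $H$, every $\varepsilon>0$ and every parameter value $\theta$,*

$$\dim\mathrm{span}_{\mathbb R}\big\{\partial_\mu|\psi(\theta)\rangle:\ \mathrm{Var}[\partial_\mu C]\ge\varepsilon\|h\|_1^2\big\}\le c\,n^{17}\varepsilon^{-\gamma}.$$

There is no assumption on depth, layout, locality or design properties. In particular, parameters with inverse-polynomial variance control only polynomially many directions. Proposition 1 with $H=Z_n$ shows that $\gamma$ cannot be lowered.

The proof uses an entropy potential to cut the circuit into few intervals. On each interval, the weights that determine the variance are almost invariant under the Pauli Lie algebra of that interval. A counting argument then bounds the part of this algebra that can carry large gradients.

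**Proposition 4.** *Suppose a Clifford–rotation circuit on $n\ge2N$ qubits prepares every $2N$-qubit pure state of Schmidt rank at most $2^M$, after its ancillas are discarded. Then, for every $H$, at least $2^{N+M-1}$ of its parameters satisfy*

$$\mathrm{Var}[\partial_\mu C]\le c\,n^{8}\,\|h\|_1^2\,(3/4)^{N+M},$$

*where $c$ is an absolute constant.*

***Application to a Physics Model.***— Consider the Heisenberg ring $H=\sum_i(X_iX_{i+1}+Y_iY_{i+1}+Z_iZ_{i+1})$ on $n\ge4$ qubits. The terms $Z_{n-1}Z_n$ and $Z_nZ_1$ both contribute to Eq. (S2) below. Every parameter of the multiplexed ansatz therefore has variance at least $\frac13(3/4)^n$, which exceeds $10^{-3}$ up to $n=20$. The simulations in [2] cross this threshold at 12 qubits for a 2-design and at 18 qubits for the SEA with $\lfloor N/2\rfloor$ CNOT gates.

***Concluding remarks.***— For Clifford–rotation circuits, the best variance that all parameters can share is $(3/4)^{N+M}$ up to polynomial factors whenever $M$ or $N-M$ is $O(\log N)$. For intermediate $M$ we improve on the SEA exponentially, but our bounds do not match.

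Expressibility here means the set of reachable states, and we do not claim the frame potential bound of [2]. The results concern initialization and give no guarantee of convergence. The upper bounds do not cover correlated angles, small-angle initialization or fixed non-Clifford gates. We have not optimized the powers of $n$.

## References

1. J. R. McClean *et al.*, Nat. Commun. **9**, 4812 (2018).
2. X. Liu, G. Liu, J. Huang, H.-K. Zhang and X. Wang, arXiv:2205.13539.
3. T. Barthel and Q. Miao, arXiv:2304.00161.
4. H.-K. Zhang, S. Liu and S.-X. Zhang, Phys. Rev. Lett. **132**, 150603 (2024).
5. A. Kulshrestha *et al.*, arXiv:2606.18515.
6. A. Deshpande *et al.*, arXiv:2411.05760.
7. Z. Chen, Y. Shao, Z. Liu and Z. Wei, arXiv:2511.13408.
8. S. Shirgure, E. Kökcü and S. Niu, arXiv:2606.23751.
9. Z. Holmes, K. Sharma, M. Cerezo and P. J. Coles, PRX Quantum **3**, 010313 (2022).
10. E. Fontana *et al.*, Nat. Commun. **15**, 7171 (2024); M. Ragone *et al.*, *ibid.* **15**, 7172 (2024).
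11. W. Xie, W. Szpankowski and A. Grama, arXiv:2611.18378.
12. M. Möttönen, J. J. Vartiainen, V. Bergholm and M. M. Salomaa, Quantum Inf. Comput. **5**, 467 (2005).
13. D. Picozzi, arXiv:2607.07942.
14. A. Letcher, S. Woerner and C. Zoufal, arXiv:2309.12681.
15. F. G. S. L. Brandão, A. W. Harrow and M. Horodecki, Commun. Math. Phys. **346**, 397 (2016).
16. S. Dasgupta and A. Gupta, Random Struct. Algorithms **22**, 60 (2003).
17. V. V. Shende, S. S. Bullock and I. L. Markov, IEEE Trans. Comput.-Aided Des. **25**, 1000 (2006).
18. G. Aguilar, S. Cichy, J. Eisert and L. Bittel, arXiv:2408.00081; H. Cuypers, arXiv:2603.08373; R. Gargiulo, P. Herringer and R. Zeier, arXiv:2606.09773.
19. S. Eberhard, *Diameter of classical groups generated by transvections*, J. Algebra (2024); I. D. Smith, M. Cautrès, D. T. Stephen and H. Poulsen Nautrup, arXiv:2408.03294.

# Supplemental Material

## I. Preliminaries

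The letter $c$ denotes a positive absolute constant that may change from line to line. Moving all Clifford gates to the end and absorbing them into $H$ only permutes the numbers $|h_P|$. We may therefore take the state after $j$ gates to be

$$|\psi_j\rangle=R_{P_j}(\theta_j)\cdots R_{P_1}(\theta_1)|0\rangle^{\otimes n},\qquad \psi=\psi_L.$$

Identify Pauli strings, up to phase, with vectors in $V=\mathbb F_2^{2n}$, and let $p_j$ represent $P_j$. The symplectic form $\omega$ equals 1 on anticommuting pairs. A subspace is *isotropic* if its elements commute. Let $\Lambda$ be the subspace of $Z$ strings, and let $\tau_pq=q+\omega(q,p)p$ be the transvection along $p$.

For independent fair bits $\nu_j$, define

$$g_{s,t}=\tau_{p_t}^{\nu_t}\cdots\tau_{p_{s+1}}^{\nu_{s+1}},\qquad a_j(q)=\Pr[q\in g_{0,j}\Lambda].$$

The *backward path* from $P$ starts at $q_L=P$ and continues by $q_{j-1}=\tau_{p_j}^{\nu_j}q_j$. It is *active* at $j$ if $\omega(q_j,p_j)=1$, and it *succeeds* if $q_0\in\Lambda$. The following expansion is standard [7, 14].

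**Lemma S1.**

(a) *If $q$ represents $Q$, then $a_j(q)=\mathbb E\langle\psi_j|Q|\psi_j\rangle^2$.*

(b) *$\mathrm{Var}[\partial_j\langle P\rangle]$ is the probability that the backward path from $P$ is active at $j$ and succeeds.*

(c) *If the product of any two distinct strings of $H$ anticommutes with some $P_i$, then $\mathrm{Var}[\partial_jC]=\sum_Ph_P^2\,\mathrm{Var}[\partial_j\langle P\rangle]$.*

**Proof.** Conjugation by gate $j$ fixes a string that commutes with $P_j$. It sends any other string $Q$ to $\cos\theta_j\,Q\pm\sin\theta_j\,Q'$, where $Q'$ has vector $q+p_j$. So $\langle P\rangle$ is a sum, over successful paths, of signed products of factors $1$, $\cos\theta_j$ or $\sin\theta_j$.

The mean square of such a product is the probability of its path. Distinct paths give orthogonal products, because they carry a cosine and a sine at the gate where they split. The same expansion for the first $j$ gates gives (a).

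The derivative $\partial_j$ kills the paths inactive at $j$ and preserves inner products among the others. Its mean is zero by periodicity. This gives (b).

For (c), paths from $P\neq P'$ are orthogonal unless they carry the same factor at every gate. In that case their difference is constant along the circuit and commutes with every $p_i$, contrary to the hypothesis. ∎

## II. Proof of Proposition 1

We first compute the second moments of a tree. The map $\theta\mapsto\varphi$ in Eq. (1) is a nonsingular integer matrix. It is therefore a surjective homomorphism of the torus, and the $\varphi_x$ are independent and uniform modulo $2\pi$. Also, $\partial_{\theta_S}=\sum_x\pm\partial_{\varphi_x}$.

A tree on $r$ qubits has output distribution

$$p(x)=\prod_{j=1}^r\tfrac12\big(1+(-1)^{x_j}\cos\varphi_{j,x_{<j}}\big),$$

and suitable angles produce any nonnegative amplitudes. Each factor has mean square $3/8$, and its derivative has mean square $1/8$. For every tree parameter $\mu$, it follows that

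$$\mathbb E\sum_xp(x)^2=(3/4)^r,\qquad \mathbb E\sum_x(\partial_\mu p(x))^2=\tfrac13(3/4)^r. \tag{S1}$$

**Proof of Proposition 1.** Put $n=2N$. Every state has the form $\sum_x\sqrt{p(x)}\,|x\rangle|\chi_x\rangle$, with $x\in\{0,1\}^{n-1}$ and unit vectors $\chi_x\in\mathbb C^2$. The products $R_YR_XR_Y$ cover $SU(2)$, which is transitive on unit vectors. So every state is reachable.

For $A\subseteq\{1,\dots,n-1\}$ we have $\langle Z_AZ_n\rangle=\sum_x\pm p(x)z_x$. In terms of the three angles of the last qubit,

$$z_x=\cos\varphi_x\cos\varphi_x'\cos\varphi_x''-\sin\varphi_x\sin\varphi_x''.$$

The $z_x$ are independent of each other and of $p$, and they and their derivatives have mean zero. We have $\mathbb Ez_x^2=3/8$, and the three derivatives have mean squares $3/8$, $1/8$ and $3/8$.

By Eq. (S1), a tree parameter has variance $\frac38\cdot\frac13(3/4)^{n-1}$ for this observable. Any other parameter has variance $\frac38(3/4)^{n-1}$ or $\frac18(3/4)^{n-1}$. The generators span $V$, so Lemma S1(c) gives

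$$\mathrm{Var}[\partial_\mu C]\ge\tfrac16(3/4)^n\sum_Ah_{Z_AZ_n}^2. \tag{S2}$$

Finally, choose the qubit order and the last Clifford layer so that the largest term of $H$ becomes some $\pm Z_AZ_n$. ∎

## III. Proof of Proposition 2

We use three published facts.

- **Designs [15].** Random circuits of $\mathrm{poly}(N,t,\log(1/\eta))$ nearest-neighbour two-qubit gates on $N$ qubits form unitary $t$-designs up to error $\eta$ in diamond norm.
- **Projections [16].** Let $\Pi$ be a rank-$B$ projector on $\mathbb C^d$ and $v$ a Haar-random unit vector. Then $f=(d/B)\|\Pi v\|^2-1$ satisfies $\Pr[|f|>y]\le2e^{-cB\min(y,y^2)}$. Hence $(\mathbb E|f|^t)^{1/t}\le c\sqrt{t/B}$ for $1\le t\le B$.
- **Synthesis [17].** A fixed list of $2^{O(m)}$ Pauli rotations produces every $m$-qubit unitary up to phase. Appending the rotations about all non-identity $Z$ strings supplies the centre, so the list then covers $SU(2^m)$.

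Split $N$ qubits into a *work register* of $b=\min\{N,\lceil\log_2(c_1NK^4)\rceil\}\ge M$ qubits and an *address register* of $r=N-b$ qubits. Here $c_1$ is a large constant.

**Lemma S2.** *For every isometry $\Gamma:\mathbb C^K\to\mathbb C^{2^N}$ there is a nearest-neighbour circuit $D$ of $\mathrm{poly}(N)$ gates with the following property. For each address $x$, the block $\Gamma_x=(\langle x|\otimes I)D\Gamma$ satisfies*

$$\Gamma_x^\dagger\Gamma_x=2^{-r}\Big(I+\sum_P\delta_{x,P}P\Big),\qquad|\delta_{x,P}|\le K^{-2},$$

*where $P$ ranges over all $K^2$ Pauli strings on $M$ qubits.*

**Proof.** The case $r=0$ is trivial. Otherwise, for a unit vector $u$, put $f=2^r\|\Gamma_xu\|^2-1$ and $t=6N$. For Haar-random $D$, the projection bound gives $\mathbb Ef^t\le(2K^2)^{-t}$.

The quantity $f^t$ is the expectation of an operator of norm at most $2^{Nt}$ in $t$ copies of $D\Gamma u$. So a design with $\eta=(2^{N+1}K^2)^{-t}$ gives $\mathbb Ef^t\le2(2K^2)^{-t}$. Markov's inequality yields $\Pr[|f|>K^{-2}]\le2^{1-6N}$.

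Take a union bound over all $x$ and all $u$ in an orthonormal eigenbasis of each $P$. There are at most $2^{4N}$ pairs, so some $D$ satisfies $|f|\le K^{-2}$ for all of them. Each $\delta_{x,P}$ is a signed average of these values of $f$. ∎

**Proof of Proposition 2.**

*Step 1: reaching all targets.* As in the SEA, first prepare $\sum_k\lambda_k|k\rangle|k\rangle$ on $M$ work qubits of each half. This takes $\mathrm{poly}(K)$ rotations. It remains to apply an arbitrary isometry $\Gamma$ on each half. Add a *label register* of $2M+1$ ancillas with basis $l=(P,\pm)$, and proceed in four stages.

(a) On the label and work registers, apply $u\mapsto\sum_l|l\rangle\otimes\sqrt{A_l}\,u$, where $A_{P,\pm}=(I\pm P)/(2K^2)$. This is an isometry because $\sum_lA_l=I$.

(b) Apply a tree to the address register, with the label as additional controls, producing $p(x|P,\pm)=2^{-r}(1\pm K^2\delta_{x,P})$. These are probability distributions, by Lemma S2 and $\sum_x\Gamma_x^\dagger\Gamma_x=I$. The state is now $\sum_x|x\rangle\otimes B_xu$, where

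$$B_x^\dagger B_x=\sum_lp(x|l)A_l=\Gamma_x^\dagger\Gamma_x.$$

(c) Since the Gram matrices agree, some unitary $U_x$ on the label and work registers satisfies $U_xB_x=|0\rangle\otimes\Gamma_x$. The range of $B_x$ is a proper subspace, so we may take $\det U_x=1$. Apply $\sum_x|x\rangle\langle x|\otimes U_x$ by multiplexing each rotation of a universal list on the address.

(d) Apply $D^\dagger$, using a fixed brickwork of $\mathrm{poly}(N)$ rotations that includes $R_X$ and $R_Z$ on every qubit of the half.

The layout does not depend on the target. It consists of two trees and $\mathrm{poly}(N,K)$ other *blocks* $\mathrm{Mux}_J(\sigma)$, where $J$ is empty or an address register. All gates added below are the identity at angle zero, so every target remains reachable.

*Step 2: reading out the trees.* After each tree, insert $\mathrm{Mux}(Y_e)$ on a fresh ancilla $e$, controlled by the label and the address. Let $\pi$ be the label distribution before the tree. Then

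$$\langle Z_e\rangle=\sum_{l,x}\pi(l)\,p(x|l)\cos\varphi_{l,x},\qquad\sum_l\pi(l)^2\ge\frac1{2K^2}.$$

By Eq. (S1), every parameter of the tree and of the inserted gate has variance at least $(3/4)^r/(12K^2)$ for the observable $Z_e$.

Until stage (d), all later gates commute with the $Z$ strings on the address. Parseval's identity and Lemma S1(a) therefore give, throughout stage (c),

$$2^{-r}\sum_Sa_j(Z_S)=\mathbb E\sum_x\Big(\sum_l\pi(l)p(x|l)\Big)^2\ge\frac{(3/4)^r}{2K^2}. \tag{S3}$$

*Step 3: reading out the blocks.* We adapt the activation gadgets of [7]. Given a non-identity string $Q$ and a qubit $e$ outside its support, choose $Q'$ on that support anticommuting with $Q$. The *exchange* of $Q$ and $e$ consists of two rotations, about $Q'X_e$ and $(iQQ')Y_e$.

These two generators commute, both anticommute with $Q$ and with $Z_e$, and their product is $\pm QZ_e$. A backward path at $Q$ or $Z_e$ is thus active at both gates. It moves to the other string with probability $1/4$ and stays put with probability $1/4$.

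For each block $\mathrm{Mux}_J(\sigma)$, choose a single-qubit Pauli $Q$ anticommuting with $\sigma$. Insert an exchange of $Q$ with a fresh ancilla $e'$ just before the block, and one with a fresh ancilla $e$ just after it. These gates do not touch the address before stage (d), so Eq. (S3) still holds.

The backward path from $Z_e$ can proceed as follows.

- It becomes $Q$ with probability $1/4$.
- It is then active throughout the block. With probability $1/2$ it leaves as $QZ_S$, with $S\subseteq J$ uniform.
- It becomes $Z_{e'}Z_S$ with probability $1/4$.
- It then succeeds with the probability in Eq. (S3), or with certainty if $J$ is empty.

By Lemma S1(b), every parameter of the block and of its two exchanges has variance at least $(3/4)^r/(64K^2)$ for $Z_e$.

*Step 4: routing to $H$.* There are $m=\mathrm{poly}(N,K)$ readout ancillas $e$. Make them the leaves of a binary tree of depth $d=\lceil\log_2m\rceil$, whose inner nodes are fresh ancillas. At the end of the circuit, apply an exchange of $Z_{\rm parent}$ with each child, level by level from the leaves. Finish with an exchange of the largest term $P$ of $H$ with the root.

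The backward path from $P$ reaches any prescribed $Z_e$ with probability at least $16^{-d}/4$. Every routing gate is active on the way to some leaf. So every parameter satisfies

$$\mathrm{Var}[\partial_\mu\langle P\rangle]\ge\frac{16^{-d}}{256K^2}\,(3/4)^N.$$

Lemma S1(c) applies because of the rotations in stage (d), and it gives the bound for $C$. The stated numbers of ancillas and parameters follow from the construction. ∎

## IV. Proof of Proposition 3

We use the description of Pauli Lie algebras by transvections [18], but not their classification.

The *closure* $\mathrm{cl}(S)$ of a set of vectors is its smallest superset that contains $p+p'$ whenever it contains an anticommuting pair $p,p'$. Let $G=\langle\tau_p:p\in S\rangle$. Since $\tau_{gp}=g\tau_pg^{-1}$, we have $\mathrm{cl}(S)=GS$.

A *component* is a connected component of the anticommutation graph on $\mathrm{cl}(S)$. The components are exactly the $G$-orbits in $\mathrm{cl}(S)$. Indeed, $\tau_p\tau_{p'}p=p'$ for adjacent $p,p'$, and each generator sends a vector to itself or to a neighbour.

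Distinct components commute, and each is the closure of a connected subset of $S$. A component is *nontrivial* if it has more than one element. There are at most $n$ nontrivial components, because each contains an anticommuting pair.

### A. Short derivations in the closure

Related word-length bounds are known for classical groups and particular generating sets [19]. We need one for arbitrary sets. The passage to commuting sums below is modelled on the Tits–Kantor–Koecher construction, and the use of tetrads on Cohn's theorem for Jordan algebras.

**Lemma S3.** *Let $\ell:V\to[0,\infty)$ satisfy $\ell(p+p')\le\ell(p)+\ell(p')$ whenever $\omega(p,p')=1$. If $|S|=k$ and $\lambda=\sum_{s\in S}\ell(s)$, then $\ell\le ck\lambda$ on $\mathrm{cl}(S)$.*

**Proof.** We may assume that $S$ is connected and $k\ge2$. Pull $\omega$ and $\ell$ back to $\mathbb F_2^S$. Then $S$ is a basis, although $\omega$ may be degenerate.

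*Reduction to commuting sums.* Fix $z\in S$ and a breadth-first spanning tree rooted at $z$. For $v\ne z$, let $v'$ be the sum of the vertices other than $z$ on the tree path from $z$ to $v$. This path is induced, so $\omega(v',z)=1$ and $\ell(v')\le\lambda$. If $v$ has parent $w\ne z$, then $v=v'+w'$ with $\omega(v',w')=1$. Thus $z$ and the $v'$ form a basis with the same closure as $S$.

Let $E$ be the plane spanned by $z$ and one of the $v'$, and let $E^*=E\setminus\{0\}$. The remaining basis vectors have the form $u_i+w_i$, where $u_i\in E^*$ and the $w_i$ form a basis of $E^\perp$. For $w\in E^\perp$, put $[w]=\max_{u\in E^*}\ell(u+w)$. Each element of $E^*$ is the sum of the other two, which anticommute. Therefore

$$[0]\le2\lambda,\qquad[w_i]\le3\lambda,\qquad[w+w']\le[w]+[w']\ \text{ if }\omega(w,w')=0.$$

Let $\mathcal X$ be the smallest set that contains $0$ and the $w_i$ and is closed under sums of commuting pairs. Let $\mathcal Y$ be the set of sums of anticommuting pairs in $\mathcal X$.

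The set $(E^*+\mathcal X)\cup\mathcal Y$ is invariant under $\tau_{u+w}$ for all $u\in E^*$ and $w\in\mathcal X$. For points of $E^*+\mathcal X$ this is immediate. If $w$ anticommutes with $w'+w''\in\mathcal Y$, say with $w''$ only, then $(w+w')+w''\in\mathcal X$.

This set contains the basis, so it contains $\mathrm{cl}(S)$. On $\mathcal Y$ we have $\ell(w'+w'')\le\ell(u+w')+\ell(u+w'')$. It thus suffices to prove $[w]\le ck\lambda$ on $\mathcal X$.

Call a vector *$m$-short* if it is built from at most $m$ of the $w_i$, counted with repetition, by adding commuting pairs. Such a vector has $[w]\le3m\lambda$. A *tetrad* is a sum of four pairwise anticommuting $w_i$.

*Case 1: every tetrad is 14-short.* For $w=\sum_{i\in A}w_i$, let $\mathcal Q(w)$ be the parity of the number of anticommuting pairs in $A$. Then $\mathcal Q(w+w')=\mathcal Q(w)+\mathcal Q(w')+\omega(w,w')$, so $\mathcal Q$ vanishes on $\mathcal X$. Given $w\ne0$ with $\mathcal Q(w)=0$, remove a piece as follows.

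- If some $w_i$ with $i\in A$ commutes with $w$, remove it.
- Otherwise, if two of these $w_i$ commute, remove their sum.
- Otherwise $A$ is a clique of even size. Then $\mathcal Q(w)=0$ forces $4$ to divide $|A|$, and we remove a tetrad.

The piece is 14-short and commutes with $w$. The remainder has smaller support and $\mathcal Q=0$. Induction gives $[w]\le(42k+2)\lambda$.

*Case 2: some tetrad $t=w_1+w_2+w_3+w_4$ is not 14-short.* The *pattern* of $y$ is $\{i\le4:\omega(y,w_i)=1\}$. No 5-short $y$ has a pattern of size one or two. Indeed, for the patterns $\{1\}$ and $\{1,2\}$ respectively,

$$t=\big(((y+w_2)+w_1)+w_3\big)+(y+w_4),\qquad t=\big((y+w_3)+w_1\big)+\big((y+w_4)+w_2\big),$$

and every displayed addition is of a commuting pair.

Next, a 2-short $y$ with empty pattern commutes with every $w_i$. Suppose instead that $\omega(y,w_i)=1$. If $w_i$ has empty pattern, then $(y+w_1)+(w_i+w_2)$ is 5-short with pattern $\{1,2\}$. Otherwise the pattern of $w_i$ has size at least three. For $j$ in that pattern, $(y+w_j)+w_i$ is 4-short with a pattern of size one or two. Both outcomes are impossible.

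Let $\mathcal Z$ be the span of the 2-short vectors with empty pattern. It commutes with $E^\perp$, so $[w]\le6k\lambda$ on $\mathcal Z$. Every $w_i$ with empty pattern lies in $\mathcal Z$. If $w_i,w_j$ commute and have nonempty patterns, their sum has a pattern of size at most two, and hence lies in $\mathcal Z$.

So $\mathcal Z\cup\bigcup_i(w_i+\mathcal Z)$ is closed under commuting sums and contains $\mathcal X$. On this set, $[w]\le(6k+3)\lambda$. ∎

### B. Two density bounds

Let $O$ be a nontrivial component, $W=\mathrm{span}\,O$ and $W_0=W\cap W^\perp$. Let $\bar O$ be the image of $O$ in $W/W_0$, and write $O^q=\{p\in O:\omega(p,q)=1\}$.

**Lemma S4.**

(a) *If $O^q\ne\emptyset$, then $|O^q|\ge|O|/(2n)$.*

(b) *The fibres of $O\to\bar O$ are cosets of a single isotropic subspace $R$.*

(c) *A pairwise commuting subset of $\bar O$ has at most $3n|\bar O|^{1/2}$ elements.*

**Proof.** (a) Choose a basis of $\mathrm{span}(Gq)$ inside $Gq$. By transitivity, each $p\in O$ anticommutes with some $gq$, and hence with a basis vector. There are at most $2n$ basis vectors, and each anticommutes with exactly $|O^q|$ elements of $O$.

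(b) The group $G$ fixes $W_0$ pointwise. If $p,p+r\in O$ with $r\in W_0$, transitivity gives $O+r=O$. Take $R=\{r\in W_0:O+r=O\}$.

(c) Let $\mathcal C$ be the subset. By (a) and averaging, some $x\in\bar O$ anticommutes with a subset $\mathcal C'\subseteq\mathcal C$ of size at least $|\mathcal C|/(2n)$. Applying transvections from $\mathcal C'$ shows that $x+\mathrm{span}\,\mathcal C'\subseteq\bar O$. The isotropic space $D=x^\perp\cap\mathrm{span}\,\mathcal C'$ has $|D|\ge|\mathcal C'|$.

For $y\in\bar O$, let $\chi_y$ be the functional $\omega(y,\cdot)$ on $D$. We claim that $y+\ker\chi_y\subseteq\bar O$ when $\chi_y\ne0$. Choose $u\in x+D$ anticommuting with $y$. Then $\tau_{u+d}\tau_uy=y+d$ for every $d\in\ker\chi_y$, which proves the claim.

If $\chi_y$ and $\chi_{y'}$ are distinct and nonzero, we can shift $y$ within $y+\ker\chi_y$ so that it anticommutes with $y'$. Then $y+y'\in\bar O$ realizes $\chi_y+\chi_{y'}$. The zero functional is realized on $x+D$. So the realized functionals form a subspace.

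This subspace is the whole dual of $D$, because $\bar O$ spans the nondegenerate space $W/W_0$. Each functional is realized at least $|D|/2$ times, so $|\bar O|\ge|D|^2/2$. Hence $|\mathcal C|\le2n\sqrt{2|\bar O|}$. ∎

The next lemma is the source of the constant $3/4$. Let $F_s=\Lambda\cap\{p_1,\dots,p_s\}^\perp$. Its strings stabilize $\psi_s$ for all angles, and it lies in every $g_{0,s}\Lambda$.

**Lemma S5.** *Let $R$ be isotropic, with $[R:R\cap F_s]=2^d$. The average of $a_s$ over $R$, or over any coset of $R$, is at most $(3/4)^d=(2^d)^{-1/\gamma}$.*

**Proof.** A subspace meets a coset of $R$ in no more points than it meets $R$. So it suffices to treat $R$ itself. We use induction on $s$. For $s=0$ the average is $2^{-d}$.

Put $p=p_s$ and $\tau=\tau_p$. Then

$$\mathrm{avg}_R\,a_s=\tfrac12\big(\mathrm{avg}_R\,a_{s-1}+\mathrm{avg}_{\tau R}\,a_{s-1}\big),\qquad \tau R\cap F_s=R\cap F_s.$$

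If both $R\cap F_{s-1}$ and $\tau R\cap F_{s-1}$ commute with $p$, they equal $R\cap F_s$. The induction hypothesis then bounds both terms.

Otherwise, after possibly exchanging $R$ and $\tau R$, some $z\in R\cap F_{s-1}$ anticommutes with $p$. With $R'=R\cap p^\perp$,

$$R=R'\cup(R'+z),\qquad\tau R=R'\cup(R'+z+p).$$

Every $g_{0,s-1}\Lambda$ contains $z$. So $a_{s-1}$ is invariant under adding $z$, and it vanishes on $R'+z+p$, whose elements anticommute with $z$. Thus $\mathrm{avg}_R\,a_s=\frac34\mathrm{avg}_{R'}\,a_{s-1}$. Since $[R':R'\cap F_{s-1}]=2^{d-1}$, the claim follows. ∎

### C. A monotone potential

Start the backward path at $P$ with probability $|h_P|/\|h\|_1$, and let $b_j$ be the law of $q_j$. Cauchy–Schwarz and Lemma S1(b) give

$$\mathrm{Var}[\partial_jC]\le\|h\|_1^2\sum_{q:\ \omega(q,p_j)=1}a_j(q)\,b_j(q). \tag{S4}$$

Write $(gf)(q)=f(g^{-1}q)$ for functions on $V$, and let $\|\cdot\|$ be the Euclidean norm. For $g=g_{s,t}$ we have $a_t=\mathbb E\,ga_s$ and $b_s=\mathbb E\,g^{-1}b_t$.

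Fix $\alpha\in(0,1]$. Let $\xi$ equal $0$ on $[0,\alpha]$ and $1$ on $[2\alpha,\infty)$, and let it be linear in between. Put $\kappa(u)=\alpha^{-1}\int_u^\infty(1-\xi)$, so that $0\le\kappa\le3/2$. Define

$$x_j=\sqrt{b_j}\;\xi(a_j),\qquad\Phi_j=\mathrm{Ent}(b_j)+\sum_qb_j(q)\,\kappa(a_j(q)),$$

where $\mathrm{Ent}$ is the Shannon entropy in nats. Then $0\le\Phi_j\le3n$.

**Lemma S6.** *For $s\le t$, we have $\mathbb E\|x_t-g_{s,t}x_s\|^2\le4(\Phi_s-\Phi_t)$.*

**Proof.** With $g=g_{s,t}$,

$$x_t-gx_s=\sqrt{b_t}\,\big(\xi(a_t)-\xi(ga_s)\big)+\big(\sqrt{b_t}-\sqrt{gb_s}\big)\,\xi(ga_s).$$

Relative entropy dominates $\|\sqrt b-\sqrt{b'}\|^2$. The second term therefore has mean squared norm at most

$$\mathbb E\,\mathrm{KL}(b_t\|gb_s)=\mathrm{Ent}(b_s)-\mathrm{Ent}(b_t).$$

For the first term, $0\le\xi'\le1/\alpha$ gives

$$\kappa(v)-\kappa(u)-\kappa'(u)(v-u)=\frac1\alpha\int_u^v\big(\xi-\xi(u)\big)\ge\tfrac12\big(\xi(v)-\xi(u)\big)^2.$$

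Take $u=a_t(q)$ and $v=(ga_s)(q)$, so that $\mathbb Ev=u$. Multiply by $b_t(q)$ and sum over $q$. The first term then has mean squared norm at most $2\big(\sum b_s\kappa(a_s)-\sum b_t\kappa(a_t)\big)$. Combine the two bounds using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$. ∎

### D. Counting the trainable directions

For $\alpha,\beta\in(0,1]$, let $T(\alpha,\beta)$ be the set of indices $j$ such that

$$b_j\{q:\ \omega(q,p_j)=1,\ a_j(q)\ge2\alpha\}\ge\beta.$$

**Lemma S7.** *At every $\theta$, the vectors $\partial_j\psi$ with $j\in T(\alpha,\beta)$ span a real space of dimension at most $cn^{17}\alpha^{-\gamma}/\beta$.*

**Proof.** Put $\delta=c_0\beta/n^{10}$, where $c_0$ is a small constant. By Lemma S6, $\Phi_j$ is nonincreasing. The values of $\lfloor\Phi_j/\delta\rfloor$ therefore split $\{0,\dots,L\}$ into at most $cn^{11}/\beta$ intervals. We show that each interval $\{s,\dots,t\}$ contributes dimension at most $cn^6\alpha^{-\gamma}$.

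The index $s$ contributes at most one. For the others, write $x=x_s$ and $g_j=g_{s,j}$. Then

$$\mathbb E\|x_j-g_jx\|^2\le4\delta\qquad(s<j\le t). \tag{S5}$$

Components now refer to $S=\{p_{s+1},\dots,p_t\}$. Let $G_{\rm ab}$ be the group generated by the transvections of the one-element components.

*Step 1: $x$ is almost invariant.* Put $\ell(p)=\|x-\tau_px\|$. If $\omega(p,p')=1$, the orbits of $\langle\tau_p,\tau_{p'}\rangle$ on $V$ have size one or three. On an orbit of size three, $\tau_p$, $\tau_{p'}$ and $\tau_{p+p'}$ act as the three transpositions. Minkowski's inequality gives $\ell(p+p')\le\ell(p)+\ell(p')$, so Lemma S3 applies to $\ell$.

Let $\tilde p_j=g_{j-1}^{-1}p_j$. Given $g_{j-1}$, the two equally likely values of $g_jx$ are at distance $\ell(\tilde p_j)$. By Eq. (S5),

$$\mathbb E\,\ell(\tilde p_j)^2\le16\delta. \tag{S6}$$

Let $G_j=\langle\tau_{p_{s+1}},\dots,\tau_{p_j}\rangle$, and call $j$ a *key* if $G_j\ne G_{j-1}$. Each key at least doubles the order of the group, so there are $k\le4n^2$ keys. By Eq. (S6), we can fix the bits so that $\sum_{\rm keys}\ell(\tilde p_j)\le4k\sqrt\delta$.

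Since $g_{j-1}\in G_{j-1}$, induction shows that the $\tau_{\tilde p_j}$ with $j$ a key generate $G_t$. A nontrivial component $O$ is a $G_t$-orbit, so one of these generators moves an element of $O$. The corresponding $\tilde p_j$ then lies in $O$. Hence $O$ is contained in the closure of the key vectors $\tilde p_j$, and Lemma S3 gives

$$\ell(p)^2\le cn^8\delta\qquad\text{for all }p\in O. \tag{S7}$$

A one-element component is some $\{p_j\}$ with $\tilde p_j=p_j$ for all bits, so $\ell(p_j)\le4\sqrt\delta$. The group $G_{\rm ab}$ is elementary abelian of rank at most $4n^2$. Each of its elements is thus a product of at most $4n^2$ generators, and

$$\|x-gx\|^2\le cn^4\delta\qquad\text{for all }g\in G_{\rm ab}. \tag{S8}$$

*Step 2: finding a good point.* Call $q$ *bad* if one of the following holds, and *good* otherwise.

(i) For some nontrivial component $O$ with $O^q\neq\emptyset$, the average of $a_s$ over $q+O^q$ is at most $\alpha/2$.

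(ii) The average of $a_s$ over the orbit $G_{\rm ab}\,q$ is at most $\alpha/2$.

In either case, Markov's inequality shows that $x$ vanishes on at least half of the averaged set. In case (i), Lemma S4(a) gives

$$\mathrm{avg}_{p\in O}\big(x(q)-x(\tau_pq)\big)^2\ge x(q)^2/(4n).$$

In case (ii), the corresponding average over $G_{\rm ab}$ is at least $x(q)^2/2$. Sum over $q$ and over the at most $n$ nontrivial components. By Eqs. (S7) and (S8), for small enough $c_0$,

$$\sum_{q\ \rm bad}x(q)^2\le cn^{10}\delta<\beta/4.$$

Now let $j\in T(\alpha,\beta)$ with $s<j\le t$. The restriction of $x_j$ to the points anticommuting with $p_j$ has norm at least $\sqrt\beta$. By Eq. (S5), some value of $g_j$ satisfies $\|x_j-g_jx\|\le2\sqrt\delta\le\sqrt\beta/2$.

The restriction of $x$ to the points anticommuting with $g_j^{-1}p_j$ then has norm at least $\sqrt\beta/2$. Therefore some good point anticommutes with an element of the component of $p_j$.

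*Step 3: counting modulo $F_s$.* Let $\mathcal O$ be the union of the components of these $p_j$.

Take a nontrivial component $O\subseteq\mathcal O$ and a good $q$ with $O^q\ne\emptyset$. Let $R$ be as in Lemma S4(b), and put $\iota=[R:R\cap F_s]$. For any value of $\Lambda'=g_{0,s}\Lambda$, the vectors $p\in O^q$ with $q+p\in\Lambda'$ commute pairwise, because $\omega(q+p,q+p')=\omega(p,p')$.

By Lemma S4(c), these vectors occupy at most $3n|\bar O|^{1/2}$ fibres. Each fibre holds at most $|\Lambda'\cap R|$ of them, and $\mathbb E|\Lambda'\cap R|\le|R|\,\iota^{-1/\gamma}$ by Lemma S5. Using Lemma S4(a) and $\gamma>2$,

$$\frac\alpha2<\mathrm{avg}_{q+O^q}\,a_s\le\frac{3n|\bar O|^{1/2}\,|R|\,\iota^{-1/\gamma}}{|\bar O|\,|R|/(2n)}\le6n^2\big(|\bar O|\,\iota\big)^{-1/\gamma}.$$

Hence $O$ meets at most $|\bar O|\,\iota\le(12n^2/\alpha)^\gamma$ cosets of $F_s$.

For the one-element components, let $R_q$ be the span of those that anticommute with $q$. It is isotropic, and $G_{\rm ab}\,q=q+R_q$. If $q$ is good, Lemma S5 shows that $R_q$ meets at most $(2/\alpha)^\gamma$ cosets of $F_s$.

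Choose at most $2n$ good points that span all good points. Every one-element component in $\mathcal O$ anticommutes with a good point, hence with a chosen point $q$, and so lies in that $R_q$. Altogether, the number of cosets of $F_s$ that meet $\mathcal O$ is at most

$$n(12n^2/\alpha)^\gamma+2n(2/\alpha)^\gamma\le cn^6\alpha^{-\gamma}.$$

*Step 4: tangent vectors.* Let $U_j$ be the product of gates $s+1,\dots,j$. Then

$$\partial_j\psi=-\tfrac i2\,U_L\,\big(U_j^\dagger P_jU_j\big)\,\psi_s.$$

The operator in parentheses is a linear combination of strings in the component of $p_j$. Strings in the same coset of $F_s$ act on $\psi_s$ identically up to a phase. So the complex span of these tangent vectors has dimension at most the count in Step 3. Their real span has at most twice that dimension. ∎

**Proof of Proposition 3.** For $i\ge0$, put $\alpha_i=2^{i-2}\varepsilon$ and $\beta_i=4^{-i-1}$. Since $a_j\le1$, only the indices with $\alpha_i\le1/2$ matter.

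Suppose $j$ lies in none of the sets $T(\alpha_i,\beta_i)$. Split the sum in Eq. (S4) into the range $a_j<\varepsilon/2$ and the ranges $2\alpha_i\le a_j<4\alpha_i$. The sum is then less than

$$\frac\varepsilon2+\sum_{i\ge0}4\alpha_i\beta_i=\varepsilon.$$

So every parameter with variance at least $\varepsilon\|h\|_1^2$ lies in some $T(\alpha_i,\beta_i)$. By Lemma S7, the dimension in question is at most

$$cn^{17}\sum_{i\ge0}\frac{\alpha_i^{-\gamma}}{\beta_i}\le cn^{17}\varepsilon^{-\gamma}\sum_{i\ge0}2^{(2-\gamma)i}.$$

The series converges because $\gamma>2$. ∎

## V. Proof of Proposition 4

**Proof.** Consider the pure states of the first half together with $M$ qubits of the second half, the other system qubits being in $|0\rangle$. They have Schmidt rank at most $2^M$. Their density matrices form a manifold of real dimension $m=2^{N+M+1}-2\ge2^{N+M}$.

Choose a linear map to $\mathbb R^m$ under which this manifold has an image with nonempty interior. Compose it with the smooth map from $\theta$ to the reduced output state. By Sard's theorem, the composition has rank $m$ at some $\theta$. At that point, the vectors $\partial_\mu\psi$ span a real space of dimension at least $2^{N+M}$.

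Apply Proposition 3 with $\varepsilon=c'n^8(3/4)^{N+M}$. We have $8\gamma>17$ and $(3/4)^{-\gamma}=2$. For a large enough constant $c'$, the parameters with variance at least $\varepsilon\|h\|_1^2$ therefore span at most $2^{N+M-1}$ dimensions. At least $2^{N+M-1}$ other parameters are needed to span the rest, and each of them satisfies the stated bound. ∎
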